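# A Hörmander-type theorem for the Euler–Maruyama scheme driven by coin tosses

Claude

*Autonomous unpublished manuscript*

**Abstract** In the simulated Bayesian method of Kohatsu-Higa, Vayatis and Yasuda, the transition density of a diffusion is replaced by the law of an $m$-step Euler–Maruyama scheme, smoothed by a Gaussian kernel of bandwidth $h$. Their tuning allows $h$ to be much smaller than the jumps of the scheme. We study this approximation for smooth coefficients with bounded derivatives and for arbitrary symmetric increments with identity covariance and all moments, including coin tosses. If the Lie brackets of length at least two span the space at the starting point, the smoothed law has a complete expansion in $1/m$ and $h^2$ for $m^{-\alpha}\le h\le1$, however large $\alpha$ is. Under Hörmander's condition alone, the same holds for $\alpha<1/2$. For analytic coefficients, one Brownian motion and coin tosses, the stronger condition is necessary for any $\alpha>1/2$. Under the respective conditions, we deduce expansions for the probabilities of convex sets, the leading term of the Hellinger error, and a tuning rule for the simulated posterior that holds on average over the prior.

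## 1 Introduction

Bayesian estimation for a discretely observed diffusion requires the transition density, which is rarely explicit. A simple remedy is to simulate $n$ paths of an Euler–Maruyama scheme with $m$ steps and to smooth their endpoints with a kernel of bandwidth $h$. One must then choose $m$, $n$ and $h$ in terms of the number $N$ of observations.

Kohatsu-Higa et al. [11] studied this tuning problem under hypotheses on the smoothed density and its logarithmic derivatives. Kristensen and Shin [13] treated the corresponding maximum likelihood estimator. In [10], the hypotheses of [11] were checked for the Ornstein–Uhlenbeck (OU) process by Gaussian computations, and other examples were left open.

The tuning in [10] is $m\ge\sqrt N$ and $h=O(N^{-1/2})$. It permits $h\approx1/m$, while one jump of the scheme has size $m^{-1/2}$. This raises the question of what makes the simulated law regular at such a fine scale. Gaussian increments supply regularity of their own. With coin tosses, as in the usual simplified scheme, the law has finite support. For Brownian motion it lies on a lattice, and the smoothed law does not approach the Gaussian density.

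We show that the dynamics can supply the missing regularity at every polynomial scale. The criterion is Hörmander's condition with the diffusion fields themselves removed from the list: *the brackets of length at least two should span the space*. The OU process

$$dX_t=-\theta X_t\,dt+dW_t$$

satisfies it exactly when $\theta\neq0$.

Talay and Tubaro [20] expanded the weak error of the scheme for smooth test functions. Bally and Talay [2, 3] treated measurable functions and smoothed densities under Hörmander-type conditions, with Gaussian increments. Li et al. [17] obtained relative entropy estimates for Gaussian increments in the elliptic case. Konakov and Mammen [12] allow other increments with a density. Bally and Rey [1], and Rey [19] in the hypoelliptic case, need only an absolutely continuous component. None of these density results applies to coin tosses.

The methods of Kusuoka [14] and Lyons and Victoir [18] do use discrete noise. They obtain high order for Lipschitz test functions by refining the grid near the terminal time. On a uniform grid, binomial trees have oscillating errors, of order $m^{-1/2}$ for discontinuous payoffs (Walsh [21]). To our knowledge, no general criterion was known under which this obstruction disappears.

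Our main estimate uses no integration by parts in the noise. An energy inequality shows that the solution of the discrete backward equation is almost invariant under typical blocks of the scheme, and therefore under their commutators. A commutator of length $k$ can move points by as little as $m^{-k/2}$. Finally, if the brackets of length at least two span, then so do the brackets of length at least $k$, for every $k$.

The use of commutators of flows goes back to Hörmander [8]. Lebeau and Michel [16] studied hypoelliptic random walks with continuously distributed steps. Iterated commutators were used to reach small scales in compact groups, for instance by Dolgopyat [6]. Noncommutativity also produces Fourier decay in the local limit theorems on nilpotent groups of Diaconis and Hough [5] and Bénard and Breuillard [4]. Once the Fourier decay is known, our passage to expansions follows the ideas of [3, 7, 20].

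Section 2 gives the framework and the general theorems. Section 3 proves the smoothing estimate on a torus. Section 4 proves the general theorems and ends with the tuning of the Bayesian estimator. Section 5 contains four technical lemmas.

## 2 Framework and General Theorems

### 2.1 Framework

Let $\Theta=[\theta^l,\theta^u]$ with $\theta^l<\theta^u$, and fix $\Delta>0$. The coefficients $b,\sigma_1,\dots,\sigma_r:\Theta\times\mathbf R^d\to\mathbf R^d$ are smooth, and every derivative involving at least one differentiation in $x$ is bounded. We write $\sigma=(\sigma_1,\dots,\sigma_r)$ and usually omit $\theta$.

**(i). (Model process)** $X^x$ solves $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, $X_0=x$. The density of $X^x_\Delta$, when it exists, is $p(z)=p_\theta(x,z)$.

**(ii). (Increments)** $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. in $\mathbf R^r$, with identity covariance and all moments finite, and $-\varepsilon_1$ has the law of $\varepsilon_1$. *Coin tosses* means the uniform law on $\{-1,1\}^r$.

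**(iii). (Approximating process)** With $\delta=\Delta/m$, set
$$T_e(x)=x+\sqrt\delta\,\sigma(x)e+\delta b(x),\qquad X^x_{(m)}=T_{\varepsilon_m}\circ\dots\circ T_{\varepsilon_1}(x).$$

**(iv). (Smoothed density)** Let $K_h$ be the density of $N(0,h^2I_d)$. Set
$$\bar p(z)=\bar p_\theta(x,z)=E\,K_h(z-X^x_{(m)}),\qquad \eta=\frac1m+h^2.$$

**(v). (Brackets)** Put $V_i=\sigma_i$ for $i\ge1$, $V_0=b-\frac12\sum_iD\sigma_i\,\sigma_i$, and $[U,V]=DV\,U-DU\,V$. For $I=(i_1,\dots,i_k)\in\{0,\dots,r\}^k$, let $|I|=k$ and $V_I=[V_{i_1},[V_{i_2},\dots,V_{i_k}]]$. Fix $L\ge2$ and define, for $j=1,2$,
$$\kappa_j(x)=\min_{\theta\in\Theta}\ \min_{|u|=1}\ \max\big\{|u\cdot V_I(x)|:\ j\le|I|\le L,\ I\ne(0)\big\}.$$

### 2.2 General Theorems

**Assumption (H):** The point $x$ and the exponent $\alpha>0$ satisfy one of the following.

**(H1). (Hörmander's condition)** $\kappa_1(x)>0$ and $\alpha<\frac12$.

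**(H2). (Brackets of length at least two)** $\kappa_2(x)>0$, with no restriction on $\alpha$.

Under (H$j$), set $\Lambda=\Lambda(x)=2+|x|+1/\kappa_j(x)$. Constants $C$ may depend on the coefficients, the law of $\varepsilon_1$, $\Delta$, $L$, $\alpha$ and the indices in a statement. They do not depend on $x,\theta,m,h$. Since $\Lambda\ge2$, multiplicative constants can be absorbed in $\Lambda^C$.

**Theorem 1.** *(Fourier decay) Under (H), for every $A>0$,*
$$\big|E\exp(i\xi\cdot X^x_{(m)})\big|\le\Lambda^C(1+|\xi|)^{-A}\qquad\text{for }|\xi|\le m^\alpha.$$

**Theorem 2.** *(Density expansion) Under (H), there are Schwartz functions $p_0=p,p_1,p_2,\dots$ of $z$, smooth in $\theta$ and independent of $m,h$, with the following property. For every $J\ge1$ and $m^{-\alpha}\le h\le1$,*
$$\bar p=\sum_{j+l<J}\frac{h^{2l}}{m^j\,2^l\,l!}(\nabla_z^2)^lp_j+R_J,\tag{1}$$
*where $\nabla_z^2$ is the Laplacian and, for all $i,\beta,A$,*
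$$|\partial_\theta^i\partial_z^\beta R_J(z)|\le\Lambda^C\eta^J(1+|z|)^{-A}.$$

The next result concerns the scheme without smoothing.

**Corollary 1.** *Under (H2), for every $J\ge1$ and uniformly over convex Borel sets $D$,*
$$\Big|P(X^x_{(m)}\in D)-\sum_{j<J}m^{-j}\int_Dp_j\,dz\Big|\le\Lambda^Cm^{-J}.$$

Thus, under (H2), coin tosses give weak order one for digital payoffs, and Richardson extrapolation is valid to every order. For likelihoods one also needs relative errors.

**Theorem 3.** *(Log-density) Assume (H) and $m^{-\alpha}\le h\le1$. For all $i_0,q,A\ge1$ there is a set $G=G(\theta,x,m,h)\subset\{p>0\}$ such that*
$$\int_{G^c}(p+\bar p)\,dz\le\Lambda^C\eta^A,\qquad\int_G\big|\partial_\theta^i(\ln\bar p-\ln p)\big|^qp\,dz\le\Lambda^C\eta^q\quad(0\le i\le i_0).$$
*Moreover,*
$$\int(\sqrt{\bar p}-\sqrt p)^2dz=\frac14\int_{\{p>0\}}\frac{\big(p_1/m+h^2\nabla_z^2p/2\big)^2}{p}\,dz+O(\Lambda^C\eta^3),\tag{2}$$
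*and this quantity is at most $\Lambda^C\eta^2$.*

**Theorem 4.** *(Necessity) Fix $\theta$. Let $r=1$, let the coefficients be real analytic in $x$, and use coin tosses. Suppose that Hörmander's condition holds at $x$, but that the vectors $V_I(x)$, $|I|\ge2$, do not span $\mathbf R^d$. Then*
$$\liminf_{m\to\infty}\int|\bar p-p|\,dz>0\qquad\text{whenever }h=o(m^{-1/2}).$$
*If also $d=1$, then $\sup_z|P(X^x_{(m)}\le z)-P(X^x_\Delta\le z)|\ge cm^{-1/2}$ for some $c>0$ and all large $m$.*

*Remark 1.* The following examples are for a fixed $\theta$ and large enough $L$.

**(i).** If $d=r=1$ and $\sigma(x)\ne0$, then (H2) holds exactly when some derivative of positive order of $b/\sigma-\sigma'/2$ is nonzero at $x$. This is seen in the coordinate in which $V_1$ is constant. Brownian motion with drift and the Black–Scholes model fail (H2).

**(ii).** For $dX_t=BX_tdt+\sigma dW_t$, (H2) holds exactly when $(B,\sigma)$ is controllable and $B$ is invertible.

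**(iii).** The Langevin equation $dq=v\,dt$, $dv=-(\nabla U(q)+\gamma v)dt+dW$ satisfies (H2) wherever the Hessian of $U$ is invertible.

## 3 The Scheme on the Torus

In this section the fields live on $\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$, and $\delta>0$ is a free parameter. The increments are i.i.d. and symmetric, and
$$|\mathrm{Cov}(\varepsilon_1)-I|\le\delta,\qquad\delta+\sqrt\delta\,|\varepsilon_1|\le c_0.\tag{3}$$
Here $c_0\le\frac12$ is so small, in terms of the $C^1$ norms of the fields, that $|DT_e-I|\le\frac12$. In particular $T_e$ is a diffeomorphism.

Let $0<\kappa\le1$. We assume either that $\kappa_1\ge\kappa$ everywhere and $\alpha<\frac12$, or that $\kappa_2\ge\kappa$ everywhere. Constants depend on the fields and increments only through bounds on their derivatives and moments. They do not depend on $\kappa$ or $\delta$.

Write $Pf=E[f\circ T_{\varepsilon_1}]$. Let $\|\cdot\|_s$ be the norm of $H^s(\mathbf T^d)$, and $\|\cdot\|=\|\cdot\|_0$. Let $\Pi_j$ project on the frequencies $2^j\le|\xi|<2^{j+1}$ for $j\ge1$, and $\Pi_0$ on $|\xi|<2$. Lemma 5 in the Appendix gives, for $k\delta\le1$, every real $s$ and every $n$,
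$$\|P^kf\|_s\le C\|f\|_s,\qquad\|\Pi_jP^k\Pi_lf\|\le C2^{-n|j-l|}\|\Pi_lf\|.\tag{4}$$

### 3.1 Long Brackets

**Lemma 1.** *There are integers $k_2\ge k_1>2\alpha$ such that, for all $x$ and all unit vectors $u$,*
$$\max\{|u\cdot V_I(x)|:\ k_1\le|I|\le k_2,\ I\ne(0)\}\ge c\kappa^C.$$

*Proof.* If $\alpha<\frac12$, take $k_1=1$ and $k_2=L$. Otherwise $\kappa_2\ge\kappa$. Fix $x$. For $i=0,\dots,r$ there are numbers $c_{iI}=O(1/\kappa)$ such that the field
$$H_i=V_i-\sum_{2\le|I|\le L}c_{iI}V_I$$
vanishes at $x$. The bracket of two fields that vanish at $x$ also vanishes at $x$. Hence $H_{I'}(x)=0$ for every word $I'$.

Expand this identity by multilinearity and the Jacobi identity. It expresses $V_{I'}(x)$ as a combination of the $V_I(x)$ with $|I'|<|I|\le L|I'|$, with coefficients $O(\kappa^{-|I'|})$.

Now fix any $k_1>2\alpha$ and start from the spanning family $2\le|I'|\le L$. After at most $k_1$ such substitutions, only brackets of length at least $k_1$ remain. Their lengths are bounded and the coefficients are $O(\kappa^{-C})$. □

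### 3.2 Maps that Almost Preserve the Solution

Fix $M\ge1$ with $\tau=M\delta\le1$, and $f$ with $\|f\|=1$. Define a function $v$ on $\mathbf Z\times\mathbf T^d$ by $v_k=P^{M-k}f$ for $0\le k\le M$, and $v_k=0$ otherwise.

An element $g=(\ell,\Phi)$ of the product group $\mathbf Z\times\mathrm{Diff}(\mathbf T^d)$ acts by $(k,x)\mapsto(k+\ell,\Phi(x))$. We measure its effect on $v$ by
$$\mathcal D(g)^2=\frac1M\sum_{k\in\mathbf Z}\|v_{k+\ell}\circ\Phi-v_k\|^2.$$
If the Jacobians involved lie in $[\frac12,2]$, the triangle inequality and a change of variables give
$$\mathcal D(gg')\le2\mathcal D(g)+\mathcal D(g'),\qquad\mathcal D(g^{-1})\le2\mathcal D(g).\tag{5}$$

For a word $w=(e_1,\dots,e_\ell)$ of increments, put
$$\Phi_w=T_{e_\ell}\circ\dots\circ T_{e_1},\qquad g_w=(\ell,\Phi_w),\qquad\bar w=(-e_\ell,\dots,-e_1).$$
A *random word* has i.i.d. letters distributed as $\varepsilon_1$. For such a word, $\bar w$ has the same law as $w$.

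**Lemma 2.** *For a random word of length $\ell\le1/\delta$, we have $E\,\mathcal D(g_w)^2\le C\ell/M$.*

*Proof.* For $0\le k\le M-\ell$ we have $E[v_{k+\ell}\circ\Phi_w]=v_k$. Hence, by Lemma 5,
$$E\|v_{k+\ell}\circ\Phi_w-v_k\|^2=E\|v_{k+\ell}\circ\Phi_w\|^2-\|v_k\|^2\le(1+C\ell\delta)\|v_{k+\ell}\|^2-\|v_k\|^2.$$
Since $\|v_k\|\le C$, summation and telescoping give at most $C\ell\delta M+C\ell\le C\ell$. At most $2\ell$ other indices contribute, each by at most $C$ in expectation. □

**Lemma 3.** *For every $n$ there are $C,\lambda_0>0$ with the following property. If $\sqrt\delta\le\lambda\le\lambda_0$, there exist elements $g_i=(\ell_i,\Psi_i)$, $0\le i\le r$, with $\ell_1=\dots=\ell_r=0$, such that*
$$\|\Psi_i-\mathrm{id}-\lambda Z_i\|_{C^n}\le C\lambda^{3/2},\qquad\mathcal D(g_i)\le C(\lambda/\tau)^{1/2}.$$
*Here $Z_0=2V_0$ and $Z_i=2\sigma a_i$ for $i\ge1$, where $a_i\in\mathbf R^r$, $|a_i|\le C$ and $|\det(a_1,\dots,a_r)|\ge1/C$.*

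*Proof.* Take independent random words $w_1,\dots,w_r$ of length $\lceil\lambda^2/\delta\rceil$, and $w_0$ of length $\lceil\lambda/\delta\rceil$. For a word of length $\ell$, set
$$t=\ell\delta,\qquad S=\sqrt\delta\sum_ke_k,\qquad A^{ij}=\delta\sum_{k<l}e_k^ie_l^j,\qquad Q^{ij}=\delta\sum_ke_k^ie_k^j,$$
and define $R_w$ by
$$\Phi_w=\mathrm{id}+\sigma S+tb+\sum_{i,j}A^{ij}D\sigma_j\,\sigma_i+R_w.\tag{6}$$

Put $a_i=S(w_i)/\lambda$. These vectors are independent and centered, with bounded moments and common covariance $\Sigma\ge I/2$. Since $E\det(a_1,\dots,a_r)^2=r!\det\Sigma$, the Paley–Zygmund inequality gives $|\det(a_1,\dots,a_r)|\ge c$ with probability at least $c$.

Consider the following bounds for all the words $w_i$ and $\bar w_i$:
$$|S|\le C\sqrt t,\quad|A|\le Ct,\quad|Q-tI|\le C\sqrt{t\delta},\quad\|R_w\|_{C^{n+3}}\le Ct^{3/2},\quad\mathcal D(g_w)\le C\sqrt{t/\tau}.$$
By Lemmas 2 and 6 and Markov's inequality, they hold simultaneously with probability greater than $1-c$ when $C$ is large. We can therefore fix words satisfying these bounds and the determinant bound. Define
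$$g_0=g_{\bar w_0}g_{w_0},\qquad g_i=g_{\bar w_i}^{-1}g_{w_i}\quad(i\ge1).$$
The bounds on $\mathcal D(g_i)$ follow from (5).

For $i\ge1$ we have $t\le2\lambda^2$ and $S(\bar w_i)=-S(w_i)$. Thus $\Psi_i=\mathrm{id}+2\lambda\sigma a_i+O(\lambda^2)$ in $C^n$.

For $i=0$, use $A^{ij}(\bar w)=A^{ji}(w)$ and $A^{ij}+A^{ji}-S^iS^j=-Q^{ij}$. Composing the two expansions (6) gives
$$\Psi_0=\mathrm{id}+2tb-\sum_{i,j}Q^{ij}D\sigma_j\,\sigma_i+O(t^{3/2})=\mathrm{id}+2tV_0+O(t^{3/2}+\sqrt{t\delta}).$$
Here $t=\lambda+O(\delta)$ and $\delta\le\lambda^2$, which proves the claim. □

The chosen words depend on $f$, but the constants do not.

### 3.3 The Smoothing Estimate

**Proposition 1.** *There is $\gamma_0>0$ such that, whenever $2^j\le\delta^{-\alpha}$ and $\tau=M\delta\in(0,1]$,*
$$\Big(\frac1M\sum_{k=0}^M\|\Pi_jP^kf\|^2\Big)^{1/2}\le C(\kappa\tau)^{-C}2^{-\gamma_0j}\|f\|.\tag{7}$$

*Proof.* Let $\|f\|=1$. Take $k_1,k_2$ from Lemma 1, and set $\gamma_0=1/(2k_2)$ and $n=d+2+3k_2$.

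From the elements of Lemma 3, form the iterated commutators $g_I$, using $\{g,g'\}=(gg')^{-1}g'g$ in place of the Lie bracket. If $I\ne(0)$, the $\mathbf Z$-component of $g_I$ is zero, so $g_I=(0,\Psi_I)$. Lemma 7, (5) and induction on $k=|I|\le k_2$ give, for small $\lambda\ge\sqrt\delta$,
$$\Psi_I=\mathrm{id}+\lambda^kU_I,\qquad\|U_I-Z_I\|_{C^{d+2}}\le C\lambda^{1/2},\qquad\mathcal D(g_I)\le C(\lambda/\tau)^{1/2}.\tag{8}$$
In particular $\|U_I\|_{C^{d+2}}\le C_0$, with $C_0\ge1$ independent of $\lambda$ and $f$.

Set $\rho=2^{-j-1}/C_0$. We may assume that $2^j\ge C\kappa^{-C}$ for a large $C$, since otherwise (7) follows from (4). As $k_1>2\alpha$, we then have
$$\rho\ge2^{-jk_1/(2\alpha)}\ge\delta^{k_1/2}.$$
Hence, for each $k\in[k_1,k_2]$, the value $\lambda=\rho^{1/k}$ is allowed in (8). Use this value for the words $I$ of length $k$. We obtain a finite family of maps, all of the same size:
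$$\Psi_I=\mathrm{id}+\rho U_I,\qquad\mathcal D(g_I)\le C\tau^{-1/2}\rho^{\gamma_0},\qquad k_1\le|I|\le k_2,\ I\ne(0).$$

The matrix $(a_1,\dots,a_r)$ has a bounded inverse. So each $V_I$ in Lemma 1 is a combination, with bounded coefficients, of the $Z_{I'}$ with $|I'|=|I|$ and $I'\ne(0)$. For unit vectors $u$, it follows that
$$\max_I|u\cdot U_I(x)|\ge c\kappa^C-C\rho^{\gamma_0}\ge\tfrac12c\kappa^C.$$
Apply Lemma 8 to each $v_k$, square, and sum over $k$. The left side of (7) is then at most $C\kappa^{-C}\big(\sum_I\mathcal D(g_I)+\rho\big)$. □

**Proposition 2.** *For all $s,q>0$ and $\tau=M\delta\in(0,1]$,*
$$\|P^Mf\|_s\le C(\kappa\tau)^{-C}\big(\|f\|_{-s}+\delta^{\alpha q}\|f\|_{s+q}\big).\tag{9}$$

*Proof.* Let $s'\in\mathbf R$. Apply (7) to $\Pi_lf$, take the geometric mean with the second bound in (4) for a large $n$, and sum over $l$. For $2^j\le\delta^{-\alpha}$, this gives
$$2^{js'}\Big(\frac1M\sum_{k=0}^M\|\Pi_jP^kf\|^2\Big)^{1/2}\le C(\kappa\tau)^{-C}2^{-\gamma_0j/2}\|f\|_{s'}.$$

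Let $0<\gamma\le\gamma_0/4$. By (4), $\|P^Mf\|_{s'+\gamma}^2\le C\|P^kf\|_{s'+\gamma}^2$ for every $k\le M$. Average over $k$. Use the last display for $2^j\le\delta^{-\alpha}$, and (4) in $H^{s'+\gamma+q}$ for the other frequencies. We get
$$\|P^Mf\|_{s'+\gamma}\le C(\kappa\tau)^{-C}\|f\|_{s'}+C\delta^{\alpha q}\|f\|_{s'+\gamma+q}.\tag{10}$$

Choose an integer $n$ with $\gamma:=2s/n\le\gamma_0/4$. If $M\ge n$, divide the steps into $n$ blocks of length at least $M/(2n)$. Apply (10) to successive blocks with $s'=-s,-s+\gamma,\dots,s-\gamma$. By (4), each of the last terms is at most $C\delta^{\alpha q}\|f\|_{s+q}$, and (9) follows.

If $M<n$, then $\delta^{-1}\le n/\tau$. In that case (9) follows from (4) and $\|f\|_s\le C\delta^{-2\alpha s}\|f\|_{-s}+C\delta^{\alpha q}\|f\|_{s+q}$. □

## 4 The Diffusion in $\mathbf R^d$

We return to the setting of Section 2. In both cases of (H), the assumption remains valid when $\alpha$ is slightly increased.

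### 4.1 Fourier Decay

*Proof of Theorem 1.* The estimate is trivial when $|\xi|$ is bounded by a fixed power of $\Lambda$. We may therefore suppose that $|\xi|$, and hence $m\ge|\xi|^{1/\alpha}$, exceeds any prescribed power of $\Lambda$.

Replace each $\varepsilon_k$ by $\varepsilon_k\mathbf 1_{\{|\varepsilon_k|\le m^{1/4}\}}$. This preserves symmetry. For every $q$, it changes the covariance by $O(m^{-q})$ and changes the path with probability $O(m^{-q})$. Since $|\xi|\le m^\alpha$, it suffices to treat the truncated scheme.

*Step 1: a model on the torus.* The brackets and their derivatives grow at most polynomially. Hence there is $\varrho=\Lambda^{-C}$ such that the relevant $\kappa_j$ is at least $1/(2\Lambda)$ on the ball $B(x,3\varrho)$.

Let $a=\varrho/\Lambda$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $|z|\le2$ and supported in $|z|<3$. On $\mathbf T^d$, define
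$$\tilde\sigma_i(z)=\frac a\varrho\chi(z)\sigma_i(x+\varrho z),\qquad\tilde b(z)=\frac{a^2}\varrho\chi(z)b(x+\varrho z),\qquad\tilde\delta=\frac\delta{a^2}.$$
All $C^n$ norms of these fields are bounded independently of $x$ and $\theta$.

Let $\psi$ be smooth on $\mathbf T^d$, zero on $|z|\le1$ and one outside $|z|<2$. Add the $3d$ diffusion fields
$$\psi\,\partial_i,\qquad\psi\sin(z_i)\,\partial_i,\qquad\psi\cos(z_i)\,\partial_i,$$
driven by new independent coin tosses. Add their Itô correction to $\tilde b$, so that they do not change the Stratonovich drift.

On $|z|\le2$, the original brackets span, with constant at least $a^{2L}/(2\Lambda)$. Elsewhere the new fields have the brackets $\cos(z_i)\partial_i$ and $-\sin(z_i)\partial_i$. Condition (3) holds for $\tilde\delta$ because $m$ is large. Thus Section 3 applies with $\kappa\ge\Lambda^{-C}$. Denote the transition operator by $\tilde P$.

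Started at zero, this chain agrees with the rescaled original scheme until it leaves the unit ball. By Burkholder's inequality, it leaves within $M$ steps with probability $O(\tau^q)$ for every $q$, where $\tau=M\tilde\delta\le1$.

For $M\le m$, let $\Phi$ be the composition of the last $m-M$ original steps, and put
$$f(z)=\chi(z)\,E\exp\big(i\xi\cdot\Phi(x+\varrho z)\big).$$
The Markov property gives
$$E\exp(i\xi\cdot X^x_{(m)})=\tilde P^Mf(0)+O(\tau^q)\qquad\text{for every }q.\tag{11}$$

*Step 2: norms of $f$.* The derivatives $D^k\Phi(y)$, $k\ge1$, and the inverse $D\Phi(y)^{-1}$ have moments bounded uniformly in $y,m,M$. This follows from their linear recursions and the inequalities of Burkholder and Gronwall. For the inverse, the truncation ensures that
$$(DT_e)^{-1}=I-\sqrt\delta\sum_ie^iD\sigma_i+O\big(\delta(1+|e|^2)\big).$$

Consequently $\|f\|_k\le C|\xi|^k$ for integers $k\ge0$. The gradient of the phase $\xi\cdot\Phi(x+\varrho z)$ has length at least $\varrho|\xi|/|D\Phi^{-1}|$. Integrating by parts $n$ times in $z$ and then taking expectations, we obtain
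$$\Big|\int f(z)e^{-i\zeta\cdot z}dz\Big|\le C(1+|\zeta|)^n(\varrho|\xi|)^{-n},\qquad\zeta\in\mathbf Z^d.$$
Hence $\|f\|_{-s}\le\Lambda^C|\xi|^{-n}$ for $s=n+d$.

*Step 3: conclusion.* Apply Proposition 2 with an admissible $\alpha'>\alpha$. Sobolev embedding gives
$$|\tilde P^Mf(0)|\le\Lambda^C\tau^{-C_1}\big(|\xi|^{-n}+m^{-\alpha'q}|\xi|^{s+q}\big).$$
Since $m\ge|\xi|^{1/\alpha}$, we can fix an integer $q$ so large that the second term in parentheses is at most $|\xi|^{-n}$.

Next set $\nu=\min(1/C_1,1/(2\alpha))$ and $M=\lfloor|\xi|^{-\nu}/\tilde\delta\rfloor$. By the initial reduction, $\tilde\delta\le m^{-1/2}\le|\xi|^{-\nu}\le\Delta$. Therefore $1\le M\le m$ and $\frac12|\xi|^{-\nu}\le\tau\le|\xi|^{-\nu}$.

The first term of (11) is now at most $\Lambda^C|\xi|^{1-n}$, and the error decreases faster than every power of $|\xi|$. As $n$ is arbitrary, the theorem follows. □

### 4.2 Expansion of the Density

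We use two classical facts of Malliavin calculus. First, under our assumptions, every negative moment of the determinant of the Malliavin matrix of $X^x_\Delta$ is at most $\Lambda^C$ (Kusuoka and Stroock [15], in the form used in [3]). Second, if $G\in\mathbf D^\infty$ has Sobolev norms at most $\Lambda^C$, integration by parts gives
$$E[\partial^\beta f(X^x_\Delta)G]=E[f(X^x_\Delta)H],\qquad\|H\|_{L^q}\le\Lambda^C\ \text{ for every }q.\tag{12}$$
These facts concern only the limiting diffusion. The next lemma is the expansion of [20] in the form we need.

**Lemma 4.** *Under (H), there are smooth functions $p_0=p,p_1,\dots$ of $(\theta,z)$ with the following properties.*

*(i). For every $J$ there is $n$ such that, for $f\in C_b^\infty$,*
$$\Big|Ef(X^x_{(m)})-\sum_{j<J}m^{-j}\int fp_j\,dz\Big|\le\Lambda^Cm^{-J}\|f\|_{C^n}.$$

*(ii). Every derivative $\partial_\theta^i\partial_z^\beta p_j$ has the form $wp$, where $\int|w|^qp\,dz\le\Lambda^C$ for every $q$.*

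*In particular, each Schwartz seminorm of $\partial_\theta^ip_j$ is at most $\Lambda^C$.*

*Proof.* The odd moments of $\varepsilon_1$ vanish. Taylor's formula therefore gives
$$E[f\circ T_{\varepsilon_1}]=\sum_{l\le J}\delta^l\mathcal A_lf+O(\delta^{J+1}).$$
The $\mathcal A_l$ are differential operators whose coefficients, with their derivatives, grow polynomially. Here $\mathcal A_0=I$, and $\mathcal A_1$ is the generator of the diffusion semigroup $Q_t$.

Set $u_0(t)=Q_tf$. For $j\ge1$, solve
$$\partial_tu_j=\mathcal A_1u_j+\sum_{i<j}\Big(\mathcal A_{j+1-i}-\frac{\partial_t^{\,j+1-i}}{(j+1-i)!}\Big)u_i,\qquad u_j(0)=0.$$
The preceding equations eliminate the time derivatives on the right. Thus
$$u_j(t)=\sum_{i<j}\int_0^tQ_{t-s}\mathcal B_{ji}u_i(s)\,ds,$$
with differential operators $\mathcal B_{ji}$ of the same kind.

By induction, the chain rule and the flow property, every derivative of $u_j(t)$ in $(\theta,x)$ is a finite sum of terms $E[\partial^\beta f(X^x_t)G]$. Each $G$ is a time integral of polynomials in derivatives of the stochastic flow and of the coefficients along the path. Its $\mathbf D^\infty$ norms therefore grow at most polynomially in $|x|$.

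For $u=\sum_{j<J}\delta^ju_j$, the defining equations cancel all terms of order at most $\delta^J$ in one step:
$$|u(t+\delta,y)-Eu(t,T_{\varepsilon_1}y)|\le C\delta^{J+1}(1+|y|)^C\|f\|_{C^n}.$$
Sum over the $m$ steps, using the moment bounds for the scheme. This proves (i), with $p_j$ defined as a distribution by $\int fp_j=\Delta^ju_j(\Delta,x)$.

By (12), each derivative of $p_j$ acts as $f\mapsto E[f(X^x_\Delta)H]$. This proves (ii) with $w(z)=E[H\mid X^x_\Delta=z]$. Smoothness and the Schwartz bounds follow from (ii), the moments of $p$ and Sobolev embedding. □

*Proof of Theorem 2.* Write $\mathcal F$ for the Fourier transform and $\langle\xi\rangle=1+|\xi|$. Put
$$r_J(\theta,\xi)=E\exp(i\xi\cdot X^x_{(m)})-\sum_{j<J}m^{-j}\mathcal Fp_j(\xi).$$
Choose admissible exponents $\alpha<\alpha'<\alpha''$. Lemma 4 (i) gives $|r_J|\le\Lambda^Cm^{-J}\langle\xi\rangle^n$. Theorem 1 and Lemma 4 give $|r_J|\le\Lambda^C\langle\xi\rangle^{-A}$ for every $A$ when $|\xi|\le m^{\alpha''}$. Taking geometric means, we get
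$$|r_J|\le\Lambda^Cm^{-J/2}\langle\xi\rangle^{-A}\qquad\text{for }|\xi|\le m^{\alpha'}+1\text{ and every }A.$$
(For bounded $m$ this is trivial.)

Each derivative of $r_J$ in $(\theta,\xi)$ is at most $\Lambda^C\langle\xi\rangle^C$ everywhere, by the moment bounds for the $\theta$-derivatives of the scheme. Apply the interpolation inequality
$$\|g\|_{C^k}\le C\|g\|_\infty^{1/2}\|g\|_{C^{2k}}^{1/2}$$
to $r_{4J}$ on the product of $\Theta$ with a unit ball. Then restore the terms with $J\le j<4J$. For all $i,\beta,A$, we obtain
$$|\partial_\theta^i\partial_\xi^\beta r_J|\le\Lambda^Cm^{-J}\langle\xi\rangle^{-A},\qquad|\xi|\le m^{\alpha'}.$$

For $|\xi|>m^{\alpha'}$ we have $h|\xi|\ge|\xi|^{1-\alpha/\alpha'}$. In this range $e^{-h^2|\xi|^2/2}$ and its derivatives are $O(m^{-J}\langle\xi\rangle^{-A})$ for every $A$. Hence each Schwartz seminorm of $e^{-h^2|\xi|^2/2}\partial_\theta^ir_J$ is at most $\Lambda^Cm^{-J}$.

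Fourier inversion gives the same bound for $\partial_\theta^i\big(\bar p-\sum_{j<J}m^{-j}K_h*p_j\big)$. Taylor expansion of $K_h*p_j$ in $h^2$ now yields (1). □

*Proof of Corollary 1.* Take $h=m^{-2J}$, and let $\mathcal N$ be an independent standard Gaussian vector. If exactly one of $X^x_{(m)}$ and $X^x_{(m)}+h\mathcal N$ belongs to $D$, the segment joining them meets $\partial D$. Therefore
$$\Big|P(X^x_{(m)}\in D)-\int_D\bar p\,dz\Big|\le P(|\mathcal N|>m^J)+\int_{\mathrm{dist}(z,\partial D)\le m^{-J}}\bar p\,dz.$$
Since $D$ is convex, the last region meets a ball of radius $R\ge1$ in volume at most $CR^dm^{-J}$. Theorem 2 with $\alpha=2J$ gives $\bar p\le\Lambda^C(1+|z|)^{-d-1}$. So the right side is at most $\Lambda^Cm^{-J}$. It remains to integrate (1) over $D$. □

### 4.3 Regularity of the Log-Density

*Proof of Theorem 3.* We may assume that $A\ge3$ is an integer. Take $J=2A+2$. By Theorem 2 and Lemma 4, we can write $\bar p=p(1+g)+R_J$, where, for $i\le i_0$ and every $q$,
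$$\|\partial_\theta^i(pg)/p\|_{L^q(p)}\le\Lambda^C\eta,\qquad|\partial_\theta^iR_J|\le\varpi(z):=\Lambda^C\eta^J(1+|z|)^{-d-1}.$$
Define
$$G=\{z:\ |g(z)|\le\tfrac14,\ p(z)\ge8\eta^{-2}\varpi(z)\}.$$
Markov's inequality and integration of $\varpi$ give $\int_{G^c}p\le\Lambda^C\eta^{2A}$. The Cauchy–Schwarz inequality then gives $\int_{G^c}\bar p\le\Lambda^C\eta^A$.

Put $w=\bar p/p-1$. Since $\eta\le2$, we have $|w|\le\frac34$ on $G$. Each $\partial_\theta^iw$ is a sum of products of one factor $\partial_\theta^k(\bar p-p)/p$ and factors $\partial_\theta^lp/p$. Hölder's inequality and Lemma 4 (ii) give
$$\|\mathbf 1_G\,\partial_\theta^iw\|_{L^q(p)}\le\Lambda^C\eta\qquad\text{for every }q.$$
The chain rule gives the same bound for $\partial_\theta^i\ln(1+w)$.

Finally, on $G$ we have $(\sqrt{1+w}-1)^2=w^2/4+O(|w|^3)$, and
$$w=\frac{p_1/m+h^2\nabla_z^2p/2}{p}+O(\Lambda^C\eta^2)\quad\text{in every }L^q(p\mathbf 1_G).$$
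The contribution of $G^c$ to either integral in (2) is at most $\Lambda^C\eta^3$. This proves (2), and the final bound follows from Lemma 4 (ii). □

### 4.4 Necessity of the Bracket Condition

*Proof of Theorem 4.* Let $\mathfrak n$ be the linear span of the fields $V_I$ with $|I|\ge2$, and let $\mathfrak i=\mathbf RV_1+\mathfrak n$. Both are ideals of the Lie algebra generated by $V_0$ and $V_1$.

The flows of $V_0$ and $V_1$ preserve the distributions $\mathfrak n(\cdot)$ and $\mathfrak i(\cdot)$. Indeed, the pullback of a field of the ideal by such a flow, evaluated at a point, is analytic in time. Its Taylor coefficients are values of fields of the same ideal.

Let $O$ be the orbit of $x$ under these flows. On $O$ we thus have $\mathfrak i(y)=\mathbf R^d$ and $\dim\mathfrak n(y)=d-1$. The orbit is connected, and it is open by Chow's theorem.

Define a smooth one-form $\omega$ on $O$ by $\omega(V_1)=1$ and $\omega|_{\mathfrak n}=0$. Recall that
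$$d\omega(U,U')=U\omega(U')-U'\omega(U)-\omega([U,U']).$$
Taking $U,U'\in\mathfrak i$ shows that $\omega$ is closed. Taking then $U'=V_0$ shows that $\omega(V_0)$ is a constant $c_*$. So a local primitive $F$ satisfies $V_1F=1$ and $(V_0+\frac12V_1^2)F=c_*$. For $e=\pm1$, Taylor's formula gives, uniformly on compact subsets of $O$,
$$F(T_ey)-F(y)=\sqrt\delta\,e+c_*\delta+\delta^{3/2}e\,a(y)+O(\delta^2),\tag{13}$$
where $a$ is smooth and does not depend on the choice of primitive.

Let $z(t)$, $0\le t\le\Delta$, be the integral curve of $V_0$ from $x$. Choose $\varrho>0$ such that its $3\varrho$-neighborhood lies in $O$. The polygonal Euler path converges weakly to the diffusion. By the Stroock–Varadhan support theorem, it therefore stays within $\varrho$ of $z(\cdot)$ with probability bounded below for large $m$.

Let $F_*$ be the primitive of $\omega$ on $B(z(\Delta),3\varrho)$ that vanishes at $z(\Delta)$. On the above event, a linear homotopy shows that the integral of $\omega$ along the polygon is $c_*\Delta+F_*(X^x_{(m)})$. Write $X_k$ for the $k$-th point of the scheme. Summing (13), we obtain
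$$F_*(X^x_{(m)})=\sqrt\delta\sum_k\varepsilon_k+\delta^{3/2}\sum_k\varepsilon_ka(X_{k-1})+O(\delta).$$
Extend $a$ boundedly outside the tube. The second term is then a martingale with $L^2$ norm $O(\delta)$. Hence, with probability at least $c>0$,
$$X^x_{(m)}\in B(z(\Delta),\varrho),\qquad\mathrm{dist}\big(F_*(X^x_{(m)}),\sqrt\delta\,\mathbf Z\big)\le C\delta.\tag{14}$$

It follows that $\bar p$ gives mass at least $c'>0$ to
$$\{y\in B(z(\Delta),2\varrho):\ \mathrm{dist}(F_*(y),\sqrt\delta\,\mathbf Z)\le C(\delta+h)\}.$$
Since $dF_*\ne0$, this set has volume $O((\delta+h)/\sqrt\delta)=o(1)$. Its mass under $p$ tends to zero, which proves the first assertion.

If $d=1$, the set in (14) is a union of $O(\delta^{-1/2})$ intervals of length $O(\delta)$. One of them has probability at least $c''\sqrt\delta$ under the scheme. Its probability under the bounded density $p$ is $O(\delta)$. This proves the second assertion. □

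### 4.5 Parameter Tuning of the Bayesian Estimator

Let $Y_0,\dots,Y_N$ be observations of the diffusion at times $0,\Delta,\dots,N\Delta$, with initial density $\mu_\theta$. Take $n$ independent copies of $(\varepsilon_1,\dots,\varepsilon_m)$, independent of the data, and use them for all $\theta$ and $y$. As in [10], set
$$\hat p_\theta(y,z)=\frac1n\sum_{k=1}^nK_h\big(z-X^{y,(k)}_{(m)}(\theta)\big).$$

Let $P_\theta$ be the law of the observations. Let $\hat P_\theta$ be the random law with density $\mu_\theta(y_0)\prod_k\hat p_\theta(y_{k-1},y_k)$. For a prior $\pi$ on $\Theta$, denote the corresponding posteriors by $\pi_N$ and $\hat\pi_N$. We write $d_{TV}$ for the supremum of the difference over events.

**Theorem 5.** *Suppose that the same case of (H) holds at every $x$, with a common $\alpha$, and that $\Lambda(x)$ grows at most polynomially. Suppose also that $\sup_{\theta,k}E_\theta|Y_k|^q<\infty$ for every $q$. Let $m^{-\alpha}\le h\le1$ and $0<\beta<\frac12$, and put*
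$$B_N=\sqrt N\Big(\frac1m+h^2+(nh^d)^{-\beta}\Big).$$
*Then, for every prior $\pi$,*
$$\sup_{\theta}E\,d_{TV}(P_\theta,\hat P_\theta)\le CB_N,\qquad\int E_\theta\,d_{TV}(\pi_N,\hat\pi_N)\,\pi(d\theta)\le CB_N.$$
*The expectations include the simulations, and $C$ does not depend on $N$, $n$ or $\pi$.*

*Proof.* We have $E\hat p=\bar p$ and $\mathrm{Var}\,\hat p\le C\bar p/(nh^d)$. By the decay of $\bar p$ in Theorem 2,
$$E\int(\sqrt{\hat p}-\sqrt{\bar p})^2dz\le\int\min\Big(\frac C{nh^d},2\bar p\Big)dz\le\Lambda^C(nh^d)^{-2\beta}.$$
Let $H_k^2=\int(\sqrt{\hat p_\theta}-\sqrt{p_\theta})^2(Y_{k-1},z)\,dz$. Theorem 3 and the moment assumption give
$$S:=\sum_{k=1}^NE_\theta H_k^2\le CB_N^2.$$

We now use the standard Hellinger process argument (compare [9, Chapter V]). Set $u_k=\sqrt{\hat p_\theta/p_\theta}\,(Y_{k-1},Y_k)-1$. Given the past and the simulations, $u_k$ has mean $-H_k^2/2$ and second moment at most $H_k^2$. Hence $E|\sum u_k|\le\sqrt S+S/2$.

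We also have
$$\Big(1-\prod_k(1+u_k)^2\Big)^+\le2\Big|\sum_ku_k\Big|+4\sum_ku_k^2.$$
This is trivial if $\sum u_k^2>\frac14$. Otherwise it follows from $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. The expectation of the left side is $E\,d_{TV}(P_\theta,\hat P_\theta)$, which is therefore at most $\min(1,2\sqrt S+5S)\le7\sqrt S$.

Finally, the mean distance between the two posteriors is at most twice the distance between the joint laws $\pi(d\theta)P_\theta$ and $\pi(d\theta)\hat P_\theta$. To see this, compare both with the law that has the exact data marginal and the simulated posterior. □

*Remark 2.* **(i).** For bounded $f$, the exact and simulated Bayesian estimators of $f(\theta)$ differ by at most $2\|f\|_\infty d_{TV}(\pi_N,\hat\pi_N)$. The posterior bound in Theorem 5 holds in mean and on average over the prior. It is not an almost sure statement at a fixed parameter, as the results of [10, 11] are.

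**(ii).** The stationary OU process with $\Theta\subset(0,\infty)$ satisfies the hypotheses, with $\kappa_2\ge\theta^l$. Thus $h=N^{-1/2}$, $m/\sqrt N\to\infty$ and $n\ge N^{3/2+c}$, for any $c>0$, give $B_N\to0$ when $\beta$ is close to $\frac12$, even with coin tosses. For Brownian motion with drift, with coin tosses, the same bandwidth and $m=o(N)$, Theorem 4 shows that $\bar p$ does not even converge to $p$ in $L^1$.

## 5 Appendix

The setting is that of Section 3.

**Lemma 5.** *For every integer $s\ge0$, $E\|f\circ T_{\varepsilon_1}\|_s^2\le(1+C\delta)\|f\|_s^2$, where $\|f\|_s^2=\sum_{|\beta|\le s}\|\partial^\beta f\|^2$. Moreover, (4) holds.*

*Proof.* Let $T=\mathrm{id}+\sigma v+\delta b$. The chain rule and a change of variables give
$$\|f\circ T\|_s^2=\sum_{|\beta|,|\beta'|\le s}\int a_{\beta\beta'}(y;v,\delta)\,\partial^\beta f(y)\,\overline{\partial^{\beta'}f(y)}\,dy.$$
The coefficients have bounded derivatives in $(v,\delta)$ on $|v|+\delta\le c_0$, and equal $\mathbf 1_{\beta=\beta'}$ at $(0,0)$. Put $v=\sqrt\delta\,\varepsilon_1$ and apply Taylor's formula. The term linear in $v$ has mean zero, and the rest has mean $O(\delta)$. This proves the first assertion.

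The same computation applies to the adjoint map $f\mapsto(f\circ T^{-1})\det DT^{-1}$. Hence $P^k$ and its adjoint are uniformly bounded on $H^s$ for $k\delta\le1$. Duality and interpolation give the first part of (4). The second part follows from the first with $s=\pm n$. □

**Lemma 6.** *For a random word with $t=\ell\delta\le1$, the quantities in the proof of Lemma 3 satisfy, for every $n$,*
$$E|S|^2\le Ct,\qquad E|A|^2\le Ct^2,\qquad E|Q-tI|^2\le Ct\delta,\qquad E\|R_w\|_{C^n}^2\le Ct^3.$$

*Proof.* The first three bounds follow from independence and (3).

Let $X_k(x)$ be the composition of the first $k$ steps, and $S_k=\sqrt\delta\sum_{l\le k}e_l$. Burkholder's and Gronwall's inequalities show that $X_k-x$ and each of its $x$-derivatives are $O(\sqrt t)$ in every $L^q$, uniformly in $x$ and $k\le\ell$. Next,
$$X_k-x-\sigma(x)S_k=\sum_{l\le k}\sqrt\delta\,\big(\sigma(X_{l-1})-\sigma(x)\big)e_l+\delta\sum_{l\le k}b(X_{l-1}).$$
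So this difference and its derivatives are $O(t)$ in every $L^q$. Finally,
$$R_w=\sqrt\delta\sum_{k,j}\big\{\sigma_j(X_{k-1})-\sigma_j(x)-D\sigma_j(x)\sigma(x)S_{k-1}\big\}e_k^j+\delta\sum_k\big(b(X_{k-1})-b(x)\big).$$
By Taylor's formula, the expression in braces and its derivatives are $O(t)$ in $L^2$. The first sum is a martingale, so both sums and their derivatives are $O(t^{3/2})$ in $L^2$. Integration over the torus and Sobolev embedding finish the proof. □

**Lemma 7.** *Let $\Phi=\mathrm{id}+aU$ and $\Psi=\mathrm{id}+a'U'$, where $U,U'$ are bounded in $C^{n+3}$ and $a,a'>0$ are small. Then, in $C^n$,*
$$(\Phi\circ\Psi)^{-1}\circ\Psi\circ\Phi=\mathrm{id}+aa'[U,U']+O\big(aa'(a+a')\big).$$

*Proof.* Taylor's formula gives
$$\mathcal E:=\Psi\circ\Phi-\Phi\circ\Psi=a'(U'\circ\Phi-U')-a(U\circ\Psi-U)=aa'[U,U']+O\big(aa'(a+a')\big).$$
The map $F=(\Phi\circ\Psi)^{-1}$ equals $\mathrm{id}+O(a+a')$ in $C^{n+1}$. The claim follows from
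$$F\circ\Psi\circ\Phi-\mathrm{id}=\int_0^1DF(\Phi\circ\Psi+t\mathcal E)\,\mathcal E\,dt.\qquad\square$$

**Lemma 8.** *Let $\rho=2^{-j-1}/C_0$, and let $\Psi_I=\mathrm{id}+\rho U_I$ be a finite family with $\|U_I\|_{C^{d+2}}\le C_0$. Suppose that $\max_I|u\cdot U_I(x)|\ge\kappa'\in(0,1]$ for all $x$ and all unit vectors $u$. Then, for $j\ge j_0(d)$ and $\varphi\in L^2$,*
$$\|\Pi_j\varphi\|\le C(\kappa')^{-C}\Big(\sum_I\|\varphi\circ\Psi_I-\varphi\|+\rho\|\varphi\|\Big).$$

*Proof.* For a symbol $a$, write $\mathrm{Op}(a)g(x)=\sum_\xi a(x,\xi)\hat g(\xi)e^{i\xi\cdot x}$. Expanding $a$ in a Fourier series in $x$ gives
$$\|\mathrm{Op}(a)g\|\le C\sup_\xi\|a(\cdot,\xi)\|_{C^{d+1}}\|g\|.\tag{15}$$

For $2^j\le|\xi|<2^{j+1}$, put
$$c_I(x,\xi)=e^{i\rho\xi\cdot U_I(x)}-1,\qquad a_I=\overline{c_I}\Big/\sum_{I'}|c_{I'}|^2.$$
Since $|\rho\xi\cdot U_I|\le1$, the denominator is at least $c(\kappa')^2$. Thus $\|a_I(\cdot,\xi)\|_{C^{d+2}}\le B$, where $B$ denotes a quantity of the form $C(\kappa')^{-C}$.

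Let $g=\Pi_j\varphi$ and $g_I=\mathrm{Op}(a_I)g$. As $\sum_Ia_Ic_I=1$, we have
$$\sum_I(g_I\circ\Psi_I-g_I)=g+\mathrm{Op}(r)g,\qquad r=\sum_I\big(a_I(\Psi_I(x),\xi)-a_I(x,\xi)\big)e^{i\rho\xi\cdot U_I(x)}.$$
By (15), $\|g_I\|\le B\|g\|$ and $\|\mathrm{Op}(r)g\|\le B\rho\|g\|$.

The Jacobian of $\Psi_I$ is $1+O(\rho)$. A change of variables therefore gives
$$\langle\varphi,g_I\circ\Psi_I-g_I\rangle=\langle\varphi-\varphi\circ\Psi_I,\ g_I\circ\Psi_I\rangle+O(\rho\|\varphi\|\|g_I\|).$$
Sum over $I$ and use $\langle\varphi,g\rangle=\|g\|^2$. Dividing by $\|g\|$ proves the lemma. □
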